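# A Short Proof That Consensus Cannot Preserve Bayesian Network Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Wellman showed that a rule for pooling beliefs is a dictatorship if it weighs each state separately, respects unanimity, and retains agreed independencies between the nodes of a Bayesian network. Their argument relies on the solution of a functional equation, which makes the rule linear, and then on an impossibility theorem for linear rules. We give a self-contained proof that needs neither. A single $2\times2$ determinant shows that at most one agent has influence at the uniform distribution, and moving probability between two states shows that influence is the same everywhere. The proof covers any number of agents and any number of events from three upward, whether or not zero probabilities are allowed. It also yields the sharper form of the theorem for non-Markov independencies.

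## 1 Introduction

Imagine that you have asked several engineers to model the failure of a pump. They all draw the same Bayesian network (BN): a power cut and a blocked intake are independent, and either can stop the pump. Their numbers differ, however. Can you merge the numbers and keep the diagram?

The main theorem of Pennock and Wellman [1999, Proposition 1] says that, within a broad class of pooling rules, you can guarantee this only by always copying the same engineer. The known proof first determines the algebraic form of the rule. Yet a dictatorship is a statement about *whose* opinions matter, and we show that this can be settled directly. The new step is to choose beliefs for which the consensus covariance factors as one agent's influence times another's, however nonlinear the rule may be. Independence then forces one factor to vanish.

Section 2 states the assumptions and reviews the earlier argument. Section 3 gives an example and the proof. Section 4 derives the non-Markov version and shows that three events are needed.

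## 2 Background: Pooling and Independence

Section 2.1 defines the properties involved, and Section 2.2 describes earlier work. Section 2.3 sets up notation.

### 2.1 Pools and their properties

There are $n$ agents and $m$ binary *primary events* $A_1,\dots,A_m$, which determine $2^m$ *states*. A *profile* is a list $\Pr_1,\dots,\Pr_n$ of distributions over the states. An *opinion pool* $f$ maps each profile to a consensus distribution $\Pr_0$.

**Property 1 (Unanimity (UNAM))** *When all agents hold the same distribution, it is also the consensus.*

**Property 2 (Nondictatorship (ND))** *No agent $h$ has $\Pr_0=\Pr_h$ at every profile.*

**Property 3 (Proportional dependence on states (PDS))** *For some nonnegative function $g$, every profile and state $\omega$ satisfy*

$$\Pr\nolimits_0(\omega)=\frac{g(\Pr_1(\omega),\dots,\Pr_n(\omega))}{\sum_{\omega'}g(\Pr_1(\omega'),\dots,\Pr_n(\omega'))}.\tag{1}$$

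We assume no continuity, monotonicity or measurability of $g$. Taking $g$ to be a weighted arithmetic or geometric mean gives the linear pool (LinOP) or the logarithmic pool (LogOP).

**Property 4 (Event independence preservation property (EIPP))** *Two primary events that are independent for every agent are independent in the consensus.*

**Property 5 (Non-Markov event independence preservation property (NMEIPP))** *Two primary events that are independent for every agent, but dependent for some agent given some other primary events, are independent in the consensus.*

Clearly EIPP implies NMEIPP. We assume $m\ge3$, as Pennock and Wellman's proof does. Example 2 shows that the theorem needs this assumption.

### 2.2 Earlier impossibility arguments

Lehrer and Wagner [1983] and Wagner [1984] proved dictatorship theorems for linear pools that preserve independence. Genest and Wagner [1987] treated pools of the form (1) on five or more states, requiring preservation of independence between *arbitrary* events. Pennock and Wellman [1999, 2005] observed that primary events suffice, which makes the result a theorem about BNs.

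Pennock and Wellman's argument has four stages:

1. Show that $g(x)+g(y)$ depends only on $x+y$.
2. Solve this functional equation, in $n$ variables on a bounded domain, to conclude that the pool is affine.
3. Use UNAM to reduce to a LinOP.
4. Apply the dictatorship theorem for LinOPs.

They take the first two stages from Genest and Wagner, and the last from the work on linear pools. We retain the idea of the first stage, proved in full as Lemma 2. Lemma 1 makes the other three unnecessary. The plan of locating a local dictator and then extending its power is familiar from pivotal-voter proofs of Arrow's theorem [Barberà, 1980].

### 2.3 Masses, weights and cells

Call the vector $x=(\Pr_1(\omega),\dots,\Pr_n(\omega))$ the *mass* of the state $\omega$, and the number $g(x)$ its *weight*. Operations and inequalities on vectors are coordinatewise. A scalar $t$ also denotes the vector $(t,\dots,t)$, and $e_i$ is the $i$th unit vector. A profile is thus an assignment of nonnegative masses that sum to $1$. Applying UNAM to a distribution that gives some state probability $t$, we get

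$$g(0)=0,\qquad g(t)>0\quad\text{for scalars }0<t\le1.\tag{2}$$

Group the states into four *cells*: $A_1A_2$, $A_1\overline A_2$, $\overline A_1A_2$ and $\overline A_1\overline A_2$, in that order. Each contains at least two states. Write $a,b,c,d$ for their total masses and $\alpha,\beta,\gamma,\delta$ for their total weights. We use EIPP only in the form

$$a>0\ \text{ and }\ ad=bc\quad\Longrightarrow\quad\alpha\delta=\beta\gamma.\tag{3}$$

The condition $a>0$ ensures that each $\Pr_i(A_1|A_2)$ is defined. Any masses placed in the first cell, with total $0<a\le1$, can be completed to a profile with $ad=bc$ by setting

$$b=c=\sqrt a\,(1-\sqrt a),\qquad d=(1-\sqrt a)^2,\tag{4}$$

and dividing these totals within their cells in any way.

## 3 Preserving Independence: Example and Impossibility

**Example 1 (Two agents, two events to influence)**

Two agents assign the following probabilities, in sixteenths.

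| | $A_1A_2$ | $A_1\overline A_2$ | $\overline A_1A_2$ | $\overline A_1\overline A_2$ |
|---|:-:|:-:|:-:|:-:|
| Agent 1, with $A_3$ | 3 | 3 | 1 | 1 |
| Agent 1, with $\overline A_3$ | 2 | 2 | 2 | 2 |
| Agent 2, with $A_3$ | 2 | 2 | 2 | 2 |
| Agent 2, with $\overline A_3$ | 3 | 1 | 3 | 1 |

The first favors $A_1$ when $A_3$ is true, and the second favors $A_2$ when $A_3$ is false. Both regard $A_1$ and $A_2$ as independent. Treating the agents equally, the LinOP gives cell weights proportional to $(5,4,4,3)$, and the LogOP gives weights proportional to $(2\sqrt3,\ \sqrt3+1,\ \sqrt3+1,\ 2)$. In both cases $\alpha\delta\ne\beta\gamma$. □

The same arrangement defeats any pool that responds to both agents. For the rest of this section, let $f$ satisfy EIPP, PDS and UNAM. Put $r=2^{-m}$, and call agent $i$ *influential* if $g(r+te_i)\ne g(r-te_i)$ for some $0<t<r$.

**Lemma 1** *At most one agent is influential.*

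**Proof.** Take agents $i\ne j$ and numbers $0<s,t<r$, and put

$$x=r+se_i,\quad x'=r-se_i,\quad y=r+te_j,\quad y'=r-te_j.$$

Where $A_3$ is true, give a state mass $x$ or $x'$ according as $A_1$ is true or false. Where $A_3$ is false, give it mass $y$ or $y'$ according as $A_2$ is true or false. These masses are positive and sum to $1$. Up to the common factor $2^{m-3}$, the cell masses are the entries of

$$\det\begin{pmatrix}x+y&x+y'\\ x'+y&x'+y'\end{pmatrix}=-(x-x')(y-y').\tag{5}$$

This vanishes because $e_ie_j=0$. The cell weights form the same table, with $g(x),g(x'),g(y),g(y')$ in place of $x,x',y,y'$. By (3) its determinant vanishes too:

$$\bigl(g(x)-g(x')\bigr)\bigl(g(y)-g(y')\bigr)=0.$$

So $i$ and $j$ are not both influential. □

Next we show that the effect of a change in mass does not depend on where it starts.

**Lemma 2 (Adapted from [Genest and Wagner, 1987])** *If $x,y,u\ge0$, $x+u<1$ and $y+u<1$, then*

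$$g(x+u)-g(x)=g(y+u)-g(y).$$

**Proof.** Give one state of the first cell mass $x+u$, and each of its other states a scalar mass $\varepsilon>0$. Complete the profile by (4), giving one state of the last cell mass $\varepsilon$. This is possible for all small enough $\varepsilon$. Then $\delta>0$ by (2), so $\alpha=\beta\gamma/\delta$ by (3).

Now move $u$ from the first state to another state of the same cell. This changes none of $a,b,c,d,\beta,\gamma,\delta$, and hence does not change $\alpha$. Therefore

$$g(x+u)-g(x)=g(\varepsilon+u)-g(\varepsilon).$$

For small enough $\varepsilon$ the same equation holds with $y$ in place of $x$. □

**Proposition 1 ([Pennock and Wellman, 1999])** *For $m\ge3$, the properties EIPP, PDS, UNAM and ND are incompatible.*

**Proof.** By Lemma 1, choose an agent $h$ such that no other agent is influential. For $i\ne h$, apply Lemma 2 with $y=r-te_i$ and $u=2te_i$. It shows that, within $[0,1)^n$, changing the $i$th coordinate by less than $2r$ never changes $g$. Finitely many such changes turn $x$ into the constant vector $x_h$, so

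$$g(x)=g(x_h)\tag{6}$$

for all $x\in[0,1)^n$. At any profile where no agent is certain of a single state, the weights are therefore those we would obtain if everyone held $\Pr_h$. By UNAM, $\Pr_0=\Pr_h$.

To include agents who are certain of a state, we extend (6) to every $x\in[0,1]^n$ with $x_h<1$. Give one state of the first cell mass $x$, and spread $(1-x)/2$ evenly over the rest of that cell. Complete the profile by (4), again spreading evenly. Every other state has mass at most $1/2$, so by (6) it keeps its weight when everyone adopts $\Pr_h$. Also $d_h>0$, so $\delta>0$ by (6) and (2). Thus $\alpha=\beta\gamma/\delta$ is the same in both profiles, which gives $g(x)=g(x_h)$.

As before, $\Pr_0=\Pr_h$ follows unless $h$ itself is certain of a state. In that case all other states have weight $g(0)=0$, and again $\Pr_0=\Pr_h$. Hence ND fails. □

Pools such as the LogOP are often defined only on strictly positive distributions. The theorem holds on that domain as well. Take all masses positive in Lemma 2, and stop after the first paragraph of the last proof, reading $(0,1)^n$ for $[0,1)^n$.

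## 4 The Scope of the Impossibility

### 4.1 Non-Markov independencies

Pennock and Wellman also state their theorem under the weaker property NMEIPP. A small adjustment to our profiles gives this version, on either domain.

**Corollary 1** *For $m\ge3$, the properties NMEIPP, PDS, UNAM and ND are incompatible.*

**Proof.** It suffices to justify each use of (3). Consider an agent who gives positive probability to all states in the second and third cells. Let $a',b',c',d'$ be this agent's probabilities for the four cells intersected with $A_3$. If $a'd'\ne b'c'$, the agent regards $A_1$ and $A_2$ as dependent given $A_3$, and NMEIPP supplies (3). Since $c'>0$, at most one value of $b'$ is excluded once $a',c',d'$ are fixed.

In Lemma 2 we may divide the second and third cells as we please. Spread the third evenly. Divide the second into positive masses so that agent 1's value of $b'$ is excluded for neither of the two profiles. Lemma 2 then holds under NMEIPP.

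Every other profile to which we applied (3) has an agent of the kind just described. If that agent's $b'$ is excluded, alter it by moving a little of the agent's probability within the second cell. The cell masses do not change. By Lemma 2, which applies because $b\le1-a<1$, neither do the cell weights. So (3) for the altered profile gives (3) for the original. □

### 4.2 Two primary events

Genest and Wagner [1987] found that four states leave room for nondictatorial pools. The following instance belongs to the family characterized by Sundberg and Wagner [1987].

**Example 2 (A possibility when $m=2$)**

Let $n\ge2$, put $\phi(t)=t(1-t)$, and use (1) with

$$g(x)=x_1\exp\bigl(\phi(x_2)-\phi(x_1)\bigr).$$

This pool is defined at every profile, and it satisfies UNAM because $g(t)=t$. Each cell is now a single state. If $ad=bc$, then

$$\phi(a)+\phi(d)=(a+d)(b+c)+2ad=\phi(b)+\phi(c).$$

Hence $g(a)g(d)=g(b)g(c)$, which gives EIPP. When $\Pr_1$ is uniform and all other agents hold $(\frac12,\frac16,\frac16,\frac16)$, the consensus is proportional to $(e^{1/9},1,1,1)$. This is nobody's belief, so ND holds. □

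## 5 Conclusions

The impossibility of preserving a shared BN structure follows from two elementary facts. Two agents cannot both have influence at the uniform distribution, by the identity (5). An agent who has no influence there has none anywhere, by the transfer idea of Genest and Wagner. No functional equation is solved, and no result about linear pools is used.

Only the independence of $A_1$ and $A_2$ enters the argument. Under PDS and UNAM, insisting on that one missing edge is enough to force a dictatorship.
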